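\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Bl}{\mathcal{B}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\mov}{mov}
\DeclareMathOperator{\loss}{loss}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Locating Noisy Induced Subgraphs in Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph matching matched filter searches a large host network for a small noisy template. Its theory has largely relied on hosts with independent edges. We let the host be any graph, and let the template be a noisy copy of a uniformly random induced subgraph. Suppose that the host has $n$ vertices and maximum degree $pn$, and that every relabeling which moves $m$ vertices changes at least $\theta nm$ entries of its adjacency matrix. We prove that, at any fixed noise level, the filter recovers the vertex correspondence exactly from a template with $O(\theta^{-1}\log^2n\,\log(4p/\theta))$ vertices. Asymmetry of this kind is also necessary: a template of polylogarithmic order can be located reliably if and only if $1/\theta$ is polylogarithmic. Hosts built from symplectic forms show that the bound is optimal up to its last factor whenever $\theta\ge n^{-1+\Omega(1)}$. In particular, when $\theta$ is constant the worst-case template order is $\Theta(\log^2n)$, compared with $\Theta(\log n)$ for random hosts. With no assumption on the host, a sampling version of the filter locates a template of order $n_c$ up to approximate symmetries at the optimal rate $\log n/\sqrt{n_c}$, although the optimizing version can fail completely.
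\end{abstract}

\section{Introduction}

Many questions about a large network begin with a small piece of it whose labels have been lost. A survey may record the ties among anonymous members of a population. An experiment may measure connections among some neurons of a mapped nervous system. A data holder may release a perturbed sample of a social graph. In each case one wants to know whether the piece, called the \emph{template}, can be put back in its place in the whole, called the \emph{host}.

Sussman, Park, Priebe and Lyzinski~\cite{SPPL} proposed the graph matching matched filter for this task. For correlated Erd\H{o}s--R\'enyi graphs with suitable parameters, they proved that it succeeds once the template is larger than logarithmic in the order of the host. Their proofs depend on the independence of the host's edges, which real networks lack. They closed by asking which graphs are matchable in general, and suggested that the answer should be a quantitative form of asymmetry.

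We answer this question for randomly placed templates. The relevant quantity, $\theta$, is the least damage per displaced vertex that a relabeling can do to the host. For every host and every fixed noise level, the smallest template that can be located reliably has order between $\theta^{-1/2}$ and $\theta^{-1}\operatorname{polylog}n$. For hosts whose asymmetry is proportional to their maximum degree, we determine the worst case up to a constant at every polynomial degree. It is $\theta^{-1}\log^2n$.

The difficulty is that $\theta$ constrains only permutations of the whole host, while a false match is a map defined on a vanishing fraction of it. Such a map need not extend to anything like a symmetry. Indeed, there are hosts with constant $\theta$ in which almost every induced subgraph on $c\log^2n$ vertices has many exact copies. Our proof uses seeds, although the filter itself is given none. We first reveal so many seeds that the problem is trivial. We then show that half of the seeds can be exchanged for $O(\theta^{-1}\log^2n)$ additional \emph{unlabeled} template vertices, and repeat this until no seeds remain.

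We also treat hosts with no asymmetry at all. There the template can be located only up to the approximate symmetries of the host, and we find the optimal rate at which this is possible. It is attained by sampling a match according to the filter's objective. Optimizing that objective can require an exponentially larger template.

\section{Background for Subgraph Matching}

This section fixes notation, reviews the closest work and states the model.

Throughout, $B$ is the adjacency matrix of a simple graph on $[n]=\{1,\dots,n\}$, $n\ge2$, with maximum degree $pn$. We write $L=\log n$, and $\avg$ for a uniform average, taken over $[n]$ unless another range is shown. Entropy is denoted by $H$ and measured in nats. The relation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. For vertices $u,v$ and a permutation $\psi$ of $[n]$, let
\[
d(u,v)=\avg_w|B_{uw}-B_{vw}|,\qquad
\Delta_u(\psi)=\avg_v|B_{uv}-B_{\psi u,\psi v}|,\qquad
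\Delta(\psi)=\avg_u\Delta_u(\psi),
\]
and let $\mov(\psi)$ be the fraction of vertices that $\psi$ moves.

\begin{definition}[Asymmetry]
The asymmetry of $B$ is $\theta=\min_{\psi\ne\mathrm{id}}\Delta(\psi)/\mov(\psi)$.
\end{definition}

Taking $\psi$ to be a transposition, and then a derangement, gives
\begin{equation}\label{eq:basic}
\theta/2\le d(u,v)\le 2p\quad\text{for }u\ne v,\qquad\text{and}\qquad\theta\le2p .
\end{equation}
Up to normalization, $\theta$ is the robustness parameter of Goldreich and Wigderson~\cite{GW}. Graphs with $\theta=\Omega(p)$ are called \emph{robustly self-ordered}.

\subsection{Contrasts with Earlier Matchability Results}

Thresholds for matching are well understood when the host is random. For graphs of equal order, see~\cite{LFP,WXY}. For a noiseless template in an Erd\H{o}s--R\'enyi host, Shiu, Cheng and Wang~\cite{SCW} found the sharp threshold, which is $2\log_2n$ at edge density $1/2$.

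For a fixed graph and a noisy copy of the \emph{whole} of it, every competing match is a permutation. Asymmetry then gives consistency by a union bound; see Arroyo, Sussman, Priebe and Lyzinski~\cite{ASPL}. For a small template in a fixed host, Pantazis et al.~\cite{multiplex} give conditions in terms of the edge disagreements of every competing embedding. We assume nothing about embeddings of the template.

\subsection{Sampling Arguments}

Describing a global assignment by its values on a small random sample is a standard device in property testing~\cite{GGR,BHHS}. Fischer and Matsliah~\cite{FM} applied it to isomorphism testing, labeling vertices by their adjacencies to a small core. We use the same labels. Used once, this device pays the full degree of each vertex that it fails to match, which is too costly when $\theta$ is much smaller than $p$. Our induction on seeds avoids that cost.

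Goldreich~\cite{G} compared robust self-ordering with \emph{local} self-ordering, in which a vertex of a relabeled copy must be identified with polylogarithmically many queries. For dense graphs, he showed that a local procedure forces a weak form of robustness, and that a robustly self-ordered graph can be modified so as to have a local procedure. Corollary~\ref{cor:lso} shows that no modification is needed.

We also borrow three general tools: entropy bounds on selection bias~\cite{RZ,XR}, the practice of revealing a few labels in order to study a posterior~\cite{Mon}, and multiscale coupling~\cite{Dud}.

\subsection{Statistical Model}

\begin{definition}[Noisy random template]\label{def:model}
Fix $B$, an integer $1\le n_c\le n$, and $0\le b<a\le1$. Let $\pi:[n_c]\to[n]$ be a uniformly random injection. Given $\pi$, the entries $A_{ij}$, $i<j$, of the template are independent Bernoulli variables, with mean $a$ if $B_{\pi_i\pi_j}=1$ and mean $b$ otherwise. We observe $A$ and $B$, and wish to find $\pi$.
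\end{definition}

The noise enters through the squared Hellinger distance
\[
h=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}\ \ge\ (a-b)^2/2 .
\]
The homogeneous correlated Erd\H{o}s--R\'enyi model with correlation $\rho$, conditioned on its host, has this form with $a-b=\rho$. Thus a fixed correlation keeps $h$ bounded below at every edge density.

\section{Optimizing and Sampling Filters}

When $0<b<a<1$, the log-likelihood of an injection $\sigma:[n_c]\to[n]$ equals a constant plus
\[
w\sum_{i<j}(A_{ij}-\nu)B_{\sigma_i\sigma_j},\qquad
w=\log\frac{a(1-b)}{b(1-a)},\quad \nu=\frac1w\log\frac{1-b}{1-a}.
\]
If $a+b=1$ then $\nu=1/2$, and this is the centered padding objective of~\cite{SPPL}. For all $a>b$, the \emph{matched filter} will mean a maximizer of the likelihood. The \emph{sampling filter} draws $\sigma$ with probability proportional to the likelihood, that is, from the posterior.

\subsection{Theory}

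All proofs are in Appendix~\ref{app:proofs}. We begin with the elementary fact that asymmetry is necessary, in the spirit of~\cite{G}. Call $B$ \emph{matchable at order $n_c$} if some estimator equals $\pi$ with probability at least $1-1/(2n)$. This accuracy is chosen so that even a single pair of twin vertices counts as an obstruction.

\begin{proposition}\label{prop:nec}
If $B$ is matchable at order $n_c$, then $n_c\ge\theta^{-1/2}$.
\end{proposition}

Our main result is that asymmetry is also sufficient.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If $B$ is any host with $\theta>0$, and
\[
n\ \ge\ n_c\ \ge\ \frac{C\log^2n}{\theta h}\,\log\frac{4p}{\theta},
\]
then with probability at least $1-n^{-8}$ the true correspondence $\pi$ is the unique solution of the matched filter.
\end{theorem}

\noindent
To interpret the bound, note that a relabeling is contradicted by about $\theta n$ vertices for each vertex it moves. The template needs to be only large enough to contain polylogarithmically many members of a set of that size. No regularity of the degrees is assumed, and hubs cost only a logarithmic factor. Together with Proposition~\ref{prop:nec}, the theorem gives a characterization.

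\begin{corollary}
Fix $a>b$. A sequence of hosts is matchable at order $(\log n)^{O(1)}$ if and only if $\theta\ge(\log n)^{-O(1)}$. It is matchable at order $n^{o(1)}$ if and only if $\theta\ge n^{-o(1)}$.
\end{corollary}

The next result shows that both $1/\theta$ and the square on the logarithm are needed, for every method and even without noise.

\begin{theorem}\label{thm:lower}
Let $r$ be a sufficiently large even integer and let $M$ be an integer with $1\le M\le\exp(2^{r/2})$. There is a host with
\[
M2^{r-1}\le n\le M2^r,\qquad p\le1/M,\qquad\theta\ge10^{-5}/M,
\]
for which no estimator equals $\pi$ with probability above $2^{-r/3}$ when $n_c\le Mr^2/100$.
\end{theorem}

\noindent
Here $Mr^2$ has order $\theta^{-1}\log^2(\theta n)$ and $p/\theta$ is bounded. Hence, at fixed noise, the worst-case template order for robustly self-ordered hosts of degree $n^{\Omega(1)}$ is $\Theta(\theta^{-1}\log^2n)$, and the matched filter attains it.

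\begin{corollary}\label{cor:lso}
Suppose that $\theta=\Omega(1)$. Given adjacency queries to any relabeled copy of $B$, the original label of any specified vertex can be found with probability $1-o(1)$ using $O(\log^4n)$ nonadaptive queries.
\end{corollary}

Finally, we drop the assumption of asymmetry. An estimate $\sigma$ should then be counted as correct if an approximate automorphism carries the neighborhoods of the $\pi_i$ to those of the $\sigma_i$. Accordingly, let
\[
\loss(\pi,\sigma)=\min_\psi\Big\{\Delta(\psi)+\avg_{i\in[n_c]}\avg_v|B_{\pi_iv}-B_{\sigma_i,\psi v}|\Big\},
\]
where $\psi$ ranges over permutations of $[n]$. The loss is zero exactly when, for some automorphism $\psi$, each $\sigma_i$ has the same neighbors as $\psi\pi_i$. It never exceeds $2p$.

\begin{theorem}\label{thm:all}
\begin{enumerate}
\item[(i)] For every host and every $n_c$, the sampling filter satisfies
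\[
\Ex\loss(\pi,\sigma)\lesssim\sqrt{\frac{p}{hn_c}}\,\log n .
\]
\item[(ii)] Let $r$ be a sufficiently large even integer, let $1\le m\le2^{r/8}$ be an integer, and put $n_c=\lfloor m^2r^2/100\rfloor$. There is a host with $m2^{r-1}\le n\le m2^r$ for which every estimator has expected loss $\gtrsim\log n/\sqrt{n_c}$.
\end{enumerate}
\end{theorem}

\noindent
Part (i) is false for the matched filter, as Section~\ref{sec:decoy} shows.

\subsection{Computation}

As in~\cite{SPPL}, these results concern the exact solution of the filter. For constant $\theta$ and $h$, it is enough to search exhaustively over $O(\log^2n)$ template vertices and then use them as seeds for the rest. This takes quasipolynomial time. Polynomial time is unlikely in general, since there is low-degree evidence of hardness even for a noiseless template in a random host~\cite{BJRZ}.

\section{Examples}

\subsection{Perturbed Networks}

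Start from any graph and flip each pair independently with probability $\alpha\in[CL/n,1/2]$, where $C$ is large. A permutation $\psi$ that moves $m$ vertices moves at least $m(n-2)/2$ pairs. These contain at least $m(n-2)/6$ disjoint couples $\{e,\psi e\}$, and each couple disagrees independently with probability at least $\alpha$. A Chernoff bound and a union bound over at most $n^m$ permutations give $\theta\ge\alpha/7$ with high probability.

Changing at most $\zeta n$ entries in each row lowers $\theta$ by at most $4\zeta$. So Theorem~\ref{thm:main} still applies, with $\theta\ge\alpha/14$, after an adversary inspects the graph and edits $\alpha n/56$ pairs at every vertex. Such an adversary can duplicate any prescribed induced subgraph of that order. This is why the position of the template must be random.

\subsection{Symplectic Hosts}\label{sec:symp}

Let $r$ be even and let $\omega$ be a nondegenerate alternating bilinear form on $\FF_2^r$. Take $M$ blocks. In block $\Bl$, place $m-\xi_\Bl(x)$ vertices over each nonzero $x\in\FF_2^r$, where the $\xi_\Bl(x)$ are independent Bernoulli$(1/100)$ variables. Write $x_u$ for the point under a vertex $u$. Join $u$ and $v$ if they lie in the same block and $\omega(x_u,x_v)=1$.

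Without the deletions, each block would have about $2^{r^2/2}$ linear symmetries. The deletions destroy all of them. However, each template vertex carries only $O(1/m^2)$ bits about the deletions, so about $m^2r^2$ vertices per block are needed to rule the symmetries out. Theorem~\ref{thm:lower} uses $m=1$, and Theorem~\ref{thm:all}(ii) uses $M=1$.

\subsection{A Host on Which Optimizing Fails}\label{sec:decoy}

\begin{proposition}\label{prop:decoy}
Fix $b=1-a\in(0,1/2)$, and let $n_c\to\infty$ be even with $n_c=o(\sqrt n)$. There are hosts on which, with probability $1-o(1)$, every solution of the matched filter has loss at least $1-o(1)$.
\end{proposition}

\noindent
On the same hosts the sampling filter has vanishing loss once $n_c/\log^2n\to\infty$. The optimizer is drawn to a small region that can fit the noise, whereas sampling accounts for how few embeddings that region offers. This lends some support to the suggestion in~\cite{SPPL} to average over many matches.

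\section{Discussion}

Whether a small random template can be located is governed, up to polynomial and logarithmic factors, by one deterministic parameter of the host. For dense robustly self-ordered hosts, giving up edge independence costs exactly one factor of $\log n$ in the order of the template.

Several gaps remain. We do not know whether the factor $\log(4p/\theta)$ in Theorem~\ref{thm:main} can be removed, and our lower bound weakens when $\theta n=n^{o(1)}$. We do not claim that the dependence on $h$ is optimal. For an individual host, the bounds leave a quadratic range between $\theta^{-1/2}$ and $\theta^{-1}$. It would also be useful to treat templates obtained by snowball or regional sampling, and to identify hosts on which the filter can be solved efficiently.

\appendix

\section{Auxiliary Results}

For an index set $I$, we write $\pi_I$ for the restriction of $\pi$ and $A_I$ for the template induced on $I$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement~\cite[Theorem~4]{Hoe}. In particular, Chernoff bounds apply to random injections.

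If $X$ takes at most $n$ values and can be guessed from $Y$ with error probability at most $q$, then
\begin{equation}\label{eq:fano}
H(X\mid Y)\le41qL+n^{-40}.
\end{equation}
This is Fano's inequality combined with $q\log(e/q)\le40qL+n^{-40}$.

The first proposition compares the average of a data-dependent function over the host with its average over the template. It is a version of the bounds in~\cite{RZ,XR}.

\begin{proposition}\label{prop:transfer}
Let $I$ and $F\neq\emptyset$ be disjoint index sets with $|I|\le n/2$. Let $X,Y$ be discrete random variables such that $Y$ determines $\pi_I$ and, given $Y$, $\pi_F$ is a uniform injection into $[n]\setminus\pi(I)$. Let $g:[n]\to[0,\Gamma]$ be determined by $(X,Y)$. Put $\bar g=\avg_ug(u)$, $\hat g=\avg_{i\in F}g(\pi_i)$ and $\epsilon=H(X\mid Y)/|F|$. Then
\begin{align}
\Ex\bar g&\le\frac1n\sum_{i\in I}\Ex g(\pi_i)+2\Ex\hat g+2\Gamma\epsilon,\label{eq:T1}\\
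\Ex\hat g&\le4\Ex\bar g+\Gamma\epsilon,\label{eq:T2}\\
|\Ex\bar g-\Ex\hat g|&\le\Gamma\big(\sqrt\epsilon+|I|/n\big).\label{eq:T3}
\end{align}
\end{proposition}

\begin{proof}
Assume $\Gamma=1$, and let $g_0$ be the average of $g$ outside $\pi(I)$. For the function $g$ associated with a fixed value $x$ of $X$, let $W_x$ be one of
\[
|F|(g_0/2-\hat g),\qquad|F|(\hat g-2g_0),\qquad|F|\big(z(\hat g-g_0)-z^2/8\big),\quad z\in\mathbb R .
\]
In each case $\Ex[e^{W_x}\mid Y]\le1$. This follows from the comparison with independent sampling, using respectively $e^{-s}\le1-s/2$ on $[0,1]$, $e^s\le1+2s$ on $[0,1]$, and Hoeffding's lemma. If $q(\cdot\mid Y)$ is the conditional law of $X$, then
\[
\Ex\big[q(X\mid Y)e^{W_X}\big]\le\Ex\sum_xq(x\mid Y)e^{W_x}\le1 .
\]
Jensen's inequality gives $\Ex W_X\le H(X\mid Y)$. To finish, optimize over $z$ and use
$\bar g\le g_0+\frac1n\sum_{i\in I}g(\pi_i)$, $g_0\le2\bar g$ and $|\bar g-g_0|\le|I|/n$.
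\end{proof}

Say that a pair $\{i,j\}$ \emph{disagrees} if $B_{\pi_i\pi_j}\ne B_{\sigma_i\sigma_j}$. The next proposition shows that a posterior sample must spend entropy on every disagreement.

\begin{proposition}\label{prop:noise}
Let $E$ be a set of index pairs. Let $Z$ be a discrete random variable that is conditionally independent of $(A_e)_{e\in E}$ given $\pi$. Let $\sigma$ be a conditionally independent copy of $\pi$ given $Z$ and $(A_e)_{e\in E}$. If $D(\pi,\sigma)$ is the number of disagreeing pairs in $E$, then
\[
h\,\Ex D(\pi,\sigma)\le H(\sigma\mid\pi,Z).
\]
\end{proposition}

\begin{proof}
Condition on $Z$. Let $q$ be the law of $\pi$, and let $P_\tau$ be the law of $(A_e)_{e\in E}$ when $\pi=\tau$. Then
\[
\Pr[\pi=\tau,\sigma=\tau']=\sum_z\frac{q(\tau)P_\tau(z)\,q(\tau')P_{\tau'}(z)}{\sum_{\tau''}q(\tau'')P_{\tau''}(z)}
\le\sqrt{q(\tau)q(\tau')}\,(1-h)^{D(\tau,\tau')},
\]
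because the denominator is at least the geometric mean of $q(\tau)P_\tau(z)$ and $q(\tau')P_{\tau'}(z)$. Taking negative logarithms and expectations gives $H(\pi,\sigma\mid Z)\ge H(\pi\mid Z)+h\,\Ex D$.
\end{proof}

The last proposition concerns the hosts of Section~\ref{sec:symp}. Put $Q=m2^r$. Given a permutation $\psi$, call $u$ \emph{good} if $n\Delta_u(\psi)\le Q/100$, and \emph{bad} otherwise.

\begin{proposition}\label{prop:symp}
For $r$ large and $\log M\le2^{r/2}$, there is a choice of the $\xi_\Bl(x)$ with the following properties.
\begin{enumerate}
\item[(a)] Every block has at least $0.98Q$ vertices.
\item[(b)] For every $\psi$ and every block with fewer than $2^r/1000$ bad vertices, $\psi$ sends each good vertex of that block to a vertex over the same point in the same block.
\item[(c)] For $j>r$, the ordered $j$-tuples from one block induce at most $4\cdot2^{rj-r^2/2}$ different labeled graphs.
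\end{enumerate}
\end{proposition}

\begin{proof}
Consider blocks $\Bl,\Bl'$ and an invertible linear map $f$, with $(\Bl',f)\ne(\Bl,\mathrm{id})$. The map $(\Bl,x)\mapsto(\Bl',fx)$ moves at least $2^{r-1}$ nonzero points, so it yields at least $2^r/6$ disjoint couples. Each couple independently has $\xi_\Bl(x)=0$ and $\xi_{\Bl'}(fx)=1$ with probability $0.0099$. Hence, except with probability $e^{-\Omega(2^r)}$, at least $2^r/1000$ points $x$ have this pattern. There are at most $M^22^{r^2}$ triples $(\Bl,\Bl',f)$. By a union bound, we can fix $\xi$ so that this holds for all of them and (a) holds too.

For (b), let $W$ be the set of good vertices of $\Bl$, so that $|W|\ge0.97Q$. Any two vertices of $\Bl$ have at least $0.23Q$ common neighbors. The images of two good vertices therefore have a common neighbor, and $\psi(W)$ lies in a single block $\Bl'$. We now use a self-correction argument as in~\cite{BLR}. Define
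\[
e(x,y)=\big|\{v\in W:\omega(x,x_v)\ne\omega(y,x_{\psi v})\}\big| .
\]
This function is subadditive on $\FF_2^r\times\FF_2^r$. It satisfies $e(x,0),e(0,x)\ge0.47Q$ for $x\ne0$, and $e(x_u,x_{\psi u})\le0.01Q$ for $u\in W$. The points $x_u$, $u\in W$, fill more than half of $\FF_2^r$, so every $x$ is a sum of two of them. Thus each $x$ has some $f(x)$ with $e(x,f(x))\le0.02Q$. Since
\[
e\big(0,f(x+x')+f(x)+f(x')\big)\le0.06Q,
\]
the map $f$ is linear. In the same way, $f$ is injective and $x_{\psi u}=f(x_u)$ for $u\in W$. As $\psi$ is injective, there is a bad vertex over each nonzero $x$ with $\xi_\Bl(x)=0$ and $\xi_{\Bl'}(fx)=1$. By the choice of $\xi$, this forces $(\Bl',f)=(\Bl,\mathrm{id})$.

For (c), an induced adjacency matrix has the form $X\Omega X^T$ over $\FF_2$, where $X$ is $j\times r$ and $\Omega$ is the matrix of $\omega$. The columns of $X$ lie in an $r$-dimensional subspace of $\FF_2^j$, and there are at most $4\cdot2^{r(j-r)}$ such subspaces. If $X_0$ is a fixed basis matrix of that subspace, the adjacency matrix equals $X_0\Omega'X_0^T$ for one of the $2^{r(r-1)/2}$ alternating matrices $\Omega'$.
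\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

An observer can add noise to a noiseless template. It therefore suffices to prove Proposition~\ref{prop:nec}, Theorem~\ref{thm:lower} and Theorem~\ref{thm:all}(ii) for $a=1$ and $b=0$, allowing randomized estimators.

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Fix $\psi\ne\mathrm{id}$. The injections $\pi$ and $\psi\pi$ have the same law. They differ with probability at least $\mov(\psi)$, and they induce different labeled graphs with probability at most $n_c^2\Delta(\psi)/2$. When they differ but induce the same graph, an estimator run on both with the same internal randomness is wrong about one of them. Hence $\mov(\psi)-n_c^2\Delta(\psi)/2\le1/n\le\mov(\psi)/2$.
\end{proof}

\subsection*{Exchanging seeds for unlabeled vertices}

We now prepare the proof of Theorem~\ref{thm:main}. Put
\[
R=\log(4p/\theta)\ge\log2,\qquad K=\lceil C_0L^2/(\theta h)\rceil,
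\]
where $C_0$ is a large absolute constant. Until the end of that proof, the constants implicit in $\lesssim$ do not depend on $C_0$. The hypothesis of the theorem lets us assume that $n$ is large and that $K,1/\theta,1/h\le n$. Let $T$ be the power of two in $[100L/\theta,200L/\theta)$.

Let $\tau$ be a uniform injection and $J$ a fixed set of at least $K$ indices. The \emph{$\tau_J$-signature} of a vertex $u$ is $(B_{u\tau_i})_{i\in J}$. By \eqref{eq:basic} and Chernoff bounds, with probability at least $1-n^{-45}$ all $u,v$ satisfy
\begin{equation}\label{eq:chernoff}
\tfrac12d(u,v)\le\avg_{i\in J}|B_{u\tau_i}-B_{v\tau_i}|\le2d(u,v),\qquad\avg_{i\in J}B_{u\tau_i}\le2p .
\end{equation}
On this event, the signatures of distinct vertices differ in at least $\theta|J|/4$ places. Suppose that $k\ge K$ and that $\pi_{[k]}$ is known. Decoding each further vertex from its noisy signature by maximum likelihood fails with probability at most $n^{-45}+ne^{-h\theta k/4}$. By \eqref{eq:fano}, for a template of any order at least $k$,
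\begin{equation}\label{eq:extend}
H(\pi\mid A,\pi_{[k]})\le n^{-30}.
\end{equation}

For an injection $\tau$ on $[k]$ and $t\le k$, let $S_t(\tau)$ consist of the seeds $\tau_1,\dots,\tau_t$ together with their noiseless rows $(B_{\tau_i\tau_j})_{i\le t,\,j\le k}$. For a template of order $k$, define
\[
\Phi(k,t)=H(\pi\mid A,S_t(\pi)).
\]

\begin{proposition}\label{prop:step}
Let $t\in[1,T]$ be a power of two. Put $t'=t/2$ if $t>L/p$, and $t'=0$ otherwise. If $k\ge2RK$ and $N=k+2K\le n/2$, then
\[
\Phi(N,t')\le2\Phi(k,t)+3n^{-10}.
\]
\end{proposition}

\begin{proof}
Take a template of order $N$. Split its indices into $O=[k]$ and two further sets $F,F'$ of size $K$. Let $\sigma$ be a conditionally independent copy of $\pi$ given $(A,S_{t'}(\pi))$. Then $S_{t'}(\sigma)=S_{t'}(\pi)$, and $(\sigma,\pi,A)$ has the same law as $(\pi,\sigma,A)$. The law of $(\pi,\sigma)$ is also invariant under permutations of the indices above $t'$.

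Let $D_i$ be the number of disagreeing pairs that contain $i$, and put
\[
\mu=\Pr[\sigma_N\ne\pi_N],\qquad y=\Ex D_N .
\]
Every $i>t'$ has $\Pr[\sigma_i\ne\pi_i]=\mu$ and $\Ex D_i=y$, and both quantities vanish for $i\le t'$. We will build from $\sigma$ a permutation of the host that would violate the definition of $\theta$ unless $\mu$ is small. Set
\[
\Phi_*=\Phi(k,t)+n^{-10},\qquad\kappa=\frac{\Phi_*+tL\mu}{hK},\qquad\lambda=\frac{200L}{t}\ge\theta .
\]

Partition the host into \emph{classes} according to adjacency to $\pi_1,\dots,\pi_{t'}$. For each $j$, the vertices $\pi_j$ and $\sigma_j$ lie in the same class. Let $G$ be the event that every class has $d$-diameter at most $\lambda$, and that \eqref{eq:chernoff} holds for $\tau\in\{\pi,\sigma\}$ and $J\in\{O,F\}$. If $t'=t/2$, two vertices at distance above $\lambda$ share a class with probability at most $e^{-\lambda t'}=n^{-100}$. If $t'=0$, all distances are at most $2p\le\lambda$. Thus $\Pr[G^c]\le n^{-40}$.

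Below, $G^c$, other events of probability at most $n^{-40}$, and the last term of \eqref{eq:fano} contribute additive errors of at most $n^{-30}$. We absorb them into $\Phi_*$, $\kappa$ or $\lambda\kappa$, each of which is at least $n^{-12}$.

\medskip\noindent\emph{Step 1: $\sigma$ has a short description and few disagreements.}
Guess each coordinate of $S_t(\sigma_O)$ by the corresponding coordinate of $S_t(\pi_O)$. By \eqref{eq:fano} and symmetry,
\begin{equation}\label{eq:seedent}
H(S_t(\sigma_O)\mid\pi_O)=H(S_t(\pi_O)\mid\sigma_O)\le41tL(\mu+y)+n^{-30}.
\end{equation}
Since $(\sigma,A)$ has the law of $(\pi,A)$, we also have $H(\sigma_O\mid A_O,S_t(\sigma_O))=\Phi(k,t)$.

For $i>k$, guess $\sigma_i$ to be the vertex whose $\sigma_O$-signature is nearest to the $\pi_O$-signature of $\pi_i$. On $G$, the guess is right if $D_i<\theta k/8$. It therefore fails with probability at most $8y/(\theta k)+n^{-40}$. As $\theta k\ge C_0L^2/h$, \eqref{eq:fano} gives
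\[
H(\sigma_i\mid\sigma_O,\pi_O,\pi_i)\lesssim hy/C_0+n^{-39}.
\]
Add these bounds and use $tL\le200hK/C_0$. For every $I$ with $O\subseteq I\subseteq[N]$, we obtain
\[
H(\sigma_I\mid\pi_I,A_O)\lesssim hK\kappa+hKy/C_0 .
\]
Now apply Proposition~\ref{prop:noise} to the pairs not contained in $O$, with $Z=(A_O,S_{t'}(\pi))$. At least $\frac12\sum_{i>k}D_i$ of these pairs disagree, so $hKy\le H(\sigma\mid\pi,A_O)$. For $C_0$ large, it follows that
\begin{equation}\label{eq:short}
y\lesssim\kappa,\qquad H(\sigma_I\mid\pi_I,A_O)\lesssim K\kappa .
\end{equation}
In Steps 2 and 3 we use Proposition~\ref{prop:transfer} with $X=\sigma_I$, $Y=(\pi_I,A_O)$ and a test set of size $K$. By \eqref{eq:short}, $\epsilon\lesssim\kappa$ each time.

\medskip\noindent\emph{Step 2: a permutation of the host.}
We define $\psi$ as a function of $(\pi_O,\sigma_O)$. Suppose that all classes have diameter at most $\lambda$, that the $\pi_O$-signatures are distinct, and that the $\sigma_O$-signatures are distinct. Put $\psi u=v$ whenever the $\pi_O$-signature of $u$ equals the $\sigma_O$-signature of $v$. This partial injection preserves classes, because $\sigma_i=\pi_i$ for $i\le t'$. Extend it by a fixed rule to a permutation of each class. If one of the suppositions fails, let $\psi$ be the identity.

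We always have $d(u,\psi u)\le\lambda$. On $G$, moreover,
\begin{equation}\label{eq:agree}
D_i=0\quad\Longrightarrow\quad\psi\pi_i=\sigma_i\qquad(i\in[N]).
\end{equation}
Apply \eqref{eq:T2} to $g(u)=\ind\{\psi u\ne u\}$, with $I=O$ and test set $F$. Since $\Pr[D_i>0]\le y\lesssim\kappa$,
\begin{equation}\label{eq:mov}
\mu\lesssim\Ex\mov(\psi)+\kappa .
\end{equation}

\medskip\noindent\emph{Step 3: the cost of $\psi$.}
If $B_{uv}\ne B_{\psi u,\psi v}$, then either $B_{uv}\ne B_{\psi u,v}$ or $B_{\psi u,v}\ne B_{\psi u,\psi v}$. For each $u$, the first alternative holds for at most $\lambda n$ vertices $v$. For each $v$, the second holds for at most $\lambda n$ vertices $u$. Therefore
\[
\Delta(\psi)\le2\avg_u\min\{\lambda,\Delta_u(\psi)\}.
\]
For $J\in\{O,F\}$, define
\[
c_J(v)=\avg_{i\in J}|B_{\pi_iv}-B_{\sigma_i,\psi v}|,\qquad
\delta_J(v)=\avg_{i\in J}|B_{\pi_iv}-B_{\sigma_iv}| .
\]
Apply \eqref{eq:T1} to $g(u)=\min\{\lambda,\Delta_u(\psi)\}$, with $I=O$ and test set $F$. If $\psi\pi_i=\sigma_i$, then $g(\pi_i)\le\avg_v|B_{\pi_iv}-B_{\sigma_i,\psi v}|$. Otherwise we use $g(\pi_i)\le\lambda$, and by \eqref{eq:agree} this case has probability $\lesssim\kappa$. Hence
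\[
\Ex\Delta(\psi)\lesssim\lambda\kappa+\sum_{J\in\{O,F\}}\Ex\avg_vc_J(v).
\]
Let $U=\{v:c_O(v)+c_F(v)>0\}$. This set is determined by $(\pi_I,\sigma_I)$ for $I=O\cup F$. On $G$, \eqref{eq:agree} shows that $\pi_j\notin U$ whenever $D_j=0$. Applying \eqref{eq:T1} to $\ind_U$, with test set $F'$, gives $\Ex|U|/n\lesssim\kappa$.

On $G$ we have $c_J(v)\le\delta_J(v)+2d(v,\psi v)\le\delta_J(v)+2\lambda$, and so
\[
c_J(v)\le18\lambda\ind_U(v)+\delta_J(v)\ind\{\delta_J(v)\ge16\lambda\}.
\]
Consequently,
\begin{equation}\label{eq:cost}
\Ex\Delta(\psi)\lesssim\lambda\kappa+\sum_{J\in\{O,F\}}\Ex\avg_v\delta_J(v)\ind\{\delta_J(v)\ge16\lambda\}.
\end{equation}

\medskip\noindent\emph{Step 4: vertices with large $\delta_J$.}
Fix $J$ and write $\delta=\delta_J$. On $G$ we have $\delta\le4p$. Let $\eta$ range over those of the numbers $16\lambda,32\lambda,64\lambda,\dots$ that are at most $4p$. There are $O(R)$ of them, and on $G$,
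\[
\delta\,\ind\{\delta\ge16\lambda\}\le\sum_\eta2\eta\,\ind\{\delta\ge\eta\}.
\]
For each $\eta$, draw $s=\lceil C_1L/\eta\rceil$ uniform indices from $J$, independently of each other and of everything else. Let $U_\eta$ be the set of $v$ such that $B_{\pi_iv}\ne B_{\sigma_iv}$ for at least $\eta s/2$ of the draws $i$. For a suitable absolute constant $C_1$, Chernoff bounds give
\[
\{\delta\ge\eta\}\subseteq U_\eta\subseteq\{\delta\ge\eta/4\}
\]
with probability at least $1-n^{-40}$.

Condition on the draws, and let $I$ be the set of drawn indices. Then $|I|\le s\le N/2$, and $H(\sigma_I\mid\pi_I)\le s(41\mu L+n^{-40})$ by \eqref{eq:fano}. Apply \eqref{eq:T1} to the indicator of $U_\eta$, with $X=\sigma_I$, $Y=\pi_I$ and test set $[N]\setminus I$. Averaging over the draws gives
\[
\eta\,\Ex\avg_v\ind\{\delta(v)\ge\eta\}\lesssim\avg_{j\in[N]}\eta\Pr[\delta(\pi_j)\ge\eta/4]+\frac{L^2\mu}{N}+n^{-35}.
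\]
On $G$ we have $\delta(\pi_j)\le D_j/K+2d(\pi_j,\sigma_j)\le D_j/K+2\lambda$. Thus
\[
\sum_\eta\eta\,\ind\{\delta(\pi_j)\ge\eta/4\}\le8\delta(\pi_j)\ind\{\delta(\pi_j)\ge4\lambda\}\le16D_j/K .
\]
Sum over $\eta$ and substitute in \eqref{eq:cost}. Since $1/K\le\lambda$ and $N\ge2RK$,
\begin{equation}\label{eq:cost2}
\Ex\Delta(\psi)\lesssim\lambda\kappa+\frac yK+\frac{RL^2\mu}N\lesssim\lambda\kappa+\frac{\theta\mu}{C_0}.
\end{equation}

\medskip\noindent\emph{Step 5: using asymmetry.}
By definition, $\theta\mov(\psi)\le\Delta(\psi)$. Hence \eqref{eq:mov}, \eqref{eq:cost2} and $\lambda\ge\theta$ give $\mu\lesssim\lambda\kappa/\theta+\mu/C_0$. For $C_0$ large the last term can be dropped. Together with $y\lesssim\kappa$, this yields
\[
tL(\mu+y)\lesssim\frac{tL\lambda\kappa}\theta=\frac{200L^2}{\theta hK}(\Phi_*+tL\mu)\le\frac{200}{C_0}(\Phi_*+tL\mu).
\]
For $C_0$ large we conclude that $41tL(\mu+y)\le\Phi_*$.

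Finally, conditional independence of $\pi$ and $\sigma$ gives
\[
H(S_t(\pi_O)\mid A,S_{t'}(\pi))=H(S_t(\pi_O)\mid A,S_{t'}(\pi),\sigma)\le H(S_t(\pi_O)\mid\sigma_O).
\]
Reveal first $S_t(\pi_O)$, then $\pi_O$, and then the rest of $\pi$. By the chain rule, \eqref{eq:seedent} and \eqref{eq:extend},
\[
\Phi(N,t')\le(\Phi_*+n^{-30})+\Phi(k,t)+n^{-30}\le2\Phi(k,t)+3n^{-10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with $k=\lceil2RK\rceil$ and $t=T$. Two distinct vertices have the same $\pi_{[T]}$-signature with probability at most $e^{-\theta T/2}\le n^{-50}$. When all these signatures are distinct, $S_T(\pi)$ determines $\pi$. Hence $\Phi(k,T)\le n^{-48}kL\le n^{-10}$.

Apply Proposition~\ref{prop:step} repeatedly until no seeds remain. The number of steps is $O(R)$, and is also at most $\log_2n$. The final order $N$ is $O(RK)$, which is at most $n_c/2$ if $C$ is large. At each step $\Phi+3n^{-10}$ at most doubles, so $\Phi(N,0)\le4n^{-9}$. By \eqref{eq:extend}, the full template satisfies $H(\pi\mid A)\le5n^{-9}$.

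Markov's inequality now shows that the posterior mass of the true $\pi$ exceeds $1/2$, except with probability $5n^{-9}/\log2\le n^{-8}$. The prior is uniform, so on this event $\pi$ is the unique maximizer of the likelihood.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lso}]
Query all pairs in a random set of $C'\log^2n$ vertices, and all pairs joining this set to the specified vertex. For $C'$ large, Theorem~\ref{thm:main} with $h=1$ labels the random set. By \eqref{eq:chernoff}, the specified vertex is then determined by its signature.
\end{proof}

\subsection*{Lower bounds and general hosts}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the host of Proposition~\ref{prop:symp} with $m=1$. The bounds on $n$ and $p$ follow from (a). By (b), each block either has at least $2^r/1000$ bad vertices, or has only bad vertices among those that $\psi$ moves. So there are at least $n\mov(\psi)/1000$ bad vertices. Each has $\Delta_u(\psi)\ge1/(100M)$, which gives $\theta\ge10^{-5}/M$.

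Let $j$ be the number of template vertices in the block that contains $\pi_1$. By a Chernoff bound, $j\le r^2/8$ except with probability $e^{-\Omega(r^2)}$. Reveal the block of every template vertex, and the positions of all those outside this block. The remaining $j$ positions are uniform over at least $2^{(r-1)j}$ possibilities, and the only further information about them is the graph they induce. The success probability is therefore at most $2^{-(r-1)j}$ times the number of possible graphs. For $1\le j\le r$ there are at most $2^{rj/2}$ graphs, and the bound is at most $2^{1-r/2}$. For $r<j\le r^2/8$, part (c) gives the bound $4\cdot2^{j-r^2/2}$. For large $r$ the total is below $2^{-r/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(i)]
Write $k=n_c$ and $\eta=L\sqrt{p/(hk)}$. Since the loss is at most $2p$, we may assume that $0<\eta\le c_0p$ for a small constant $c_0$. Equivalently, $hkp\ge L^2/c_0^2$. Let $t_0\le T$ be the powers of two in $[L/p,2L/p)$ and $[L/\eta,2L/\eta)$. Then $T\le k/2$ and $pTL/k\lesssim\eta$.

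The pairs $(\pi_i,\sigma_i)$ are exchangeable. Let $\beta$ be the probability that a given pair of indices disagrees. Proposition~\ref{prop:noise} gives $h\beta\binom k2\le kL$, so $\beta\lesssim L/(hk)\le\eta$.

For $t\le T$, let $\tau_t$ be the total variation distance between the laws of the $\pi_{[t]}$-signature and the $\sigma_{[t]}$-signature of a uniform vertex. Then $\tau_t=(|U|-|U'|)/n$, where $U$ and $U'$ are the preimages of one set of strings under the two signature maps. Both sets are determined by $(\pi_{[t]},\sigma_{[t]})$. Apply \eqref{eq:T3} to $\ind_U$ with $X=\sigma_{[t]}$, $Y=\pi_{[t]}$ and test set $[k]\setminus[t]$. Do the same for $\ind_{U'}$, with $\pi$ and $\sigma$ interchanged. Both entropies are at most $tL$, and $\Pr[\pi_j\in U,\sigma_j\notin U']\le\min\{1,t\beta\}\le\sqrt{t\beta}$. Hence
\begin{equation}\label{eq:tv}
\Ex\tau_t\lesssim\sqrt{tL/(hk)} .
\end{equation}

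Construct $\psi$ from $(\pi_{[T]},\sigma_{[T]})$ as follows. For $t=T,T-1,\dots,0$ in turn, match as many unmatched sources $u$ as possible to unmatched targets $v$ whose $\sigma_{[t]}$-signature equals the $\pi_{[t]}$-signature of $u$. Let $\ell(u)$ be the stage at which $u$ is matched. After stage $t$, the unmatched vertices with any given signature of length $t$ are all sources or all targets. So the fraction of $u$ with $\ell(u)<t$ is exactly $\tau_t$.

Put $c(u,v)=\avg_{j\in[k]}|B_{u\pi_j}-B_{v\sigma_j}|$. Except with probability $n^{-10}$, which is negligible next to $\eta$, the following hold for all $u,v,t$.
\begin{itemize}
\item $c(u,v)\le4p$, and $d(u,v)\le2\avg_{j\in[k]}|B_{u\sigma_j}-B_{v\sigma_j}|+O(L/k)$.
\item If $B_{u\pi_j}=B_{v\sigma_j}$ for all $j\le t$, then $c(u,v)\le20L/t$.
\end{itemize}
The first item follows from Chernoff bounds. For the second, condition on the set of pairs $(\pi_j,\sigma_j)$. Their order is uniform, so the first $t$ coordinates agree with probability at most $e^{-tc(u,v)}$.

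It follows that $c(u,\psi u)\le g(u):=\min\{4p,20L/\ell(u)\}$. Summing over powers of two and using \eqref{eq:tv},
\[
\Ex\avg_ug(u)\lesssim p\,\Ex\tau_{t_0}+\sum_{t_0<t\le T}\frac Lt\Ex\tau_t+\frac LT\lesssim\eta .
\]
The second term of the loss equals $\avg_vc(v,\psi v)$, so its expectation is $\lesssim\eta$.

For the first term, use Proposition~\ref{prop:transfer} with $I=[T]$, $X=\sigma_I$, $Y=\pi_I$ and test set $[k]\setminus I$. For a function bounded by $4p$, the entropy term and the contribution of the indices in $I$ are both $\lesssim pTL/k\lesssim\eta$. Thus \eqref{eq:T2} gives $\Ex\avg_{j\in[k]}g(\pi_j)\lesssim\eta$. By the triangle inequality,
\begin{align*}
\Delta_{\pi_j}(\psi)&\le\avg_v|B_{\pi_jv}-B_{\sigma_j,\psi v}|+d(\sigma_j,\psi\pi_j),\\
d(\sigma_j,\psi\pi_j)&\le2c(\pi_j,\sigma_j)+2g(\pi_j)+O(L/k).
\end{align*}
Since $\Ex c(\pi_j,\sigma_j)\le\beta$, we get $\Ex\avg_{j\in[k]}\Delta_{\pi_j}(\psi)\lesssim\eta$. Applying \eqref{eq:T1} to $u\mapsto\Delta_u(\psi)\le2p$ gives $\Ex\Delta(\psi)\lesssim\eta$.
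\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(ii)]
Take the host of Proposition~\ref{prop:symp} with $M=1$. Write $k=n_c$ and $z_i=x_{\pi_i}$, and measure entropy in bits in this proof.

Given $\pi_1,\dots,\pi_{i-1}$, let $w(x)$ count the unused vertices over $x\in\FF_2^r$. Then $\sum_xw(x)\ge Q/2$ and
\[
\sum_x(w(x)-m)^2\le2^r+(k+1)m^2\le2^{r+1}.
\]
So the conditional law of $z_i$ has $\chi^2$-divergence at most $8/m^2$ from the uniform law, and entropy at least $r-12/m^2$. It follows that $H(z)\ge kr-r^2/8$. The template is a function of $z$, and $H(A)\le kr-r^2/2+2$ by Proposition~\ref{prop:symp}(c). Hence $H(z\mid A)\ge r^2/3$.

A union bound over hyperplanes shows that $z_1,\dots,z_{4r}$ span $\FF_2^r$, except with probability $2^r(0.52)^{4r}\le4^{-r}$. When they span, they and $A$ determine $z$. By exchangeability,
\[
r^2/3\le4r\,H(z_1\mid A)+kr4^{-r}.
\]
Fano's inequality now shows that, for large $r$, every estimator $\sigma$ satisfies
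\begin{equation}\label{eq:wrong}
\Pr[x_{\sigma_i}\ne x_{\pi_i}]\ge1/14\qquad\text{for all }i .
\end{equation}

Suppose that $\loss(\pi,\sigma)\le10^{-6}/m$, with minimizer $\psi$. Then at most $100Q\Delta(\psi)<2^r/1000$ vertices are bad. By Proposition~\ref{prop:symp}(b), at least $0.97Q$ vertices $v$ have $x_{\psi v}=x_v$. Each $i$ with $x_{\sigma_i}\ne x_{\pi_i}$ therefore has $\avg_v|B_{\pi_iv}-B_{\sigma_i,\psi v}|\ge0.47$, and the fraction of such $i$ is at most $3\cdot10^{-6}$. Comparing with \eqref{eq:wrong}, the loss exceeds $10^{-6}/m$ with probability at least $1/15$. Finally, $1/m$ has the same order as $\log n/\sqrt{n_c}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decoy}]
Let the host consist of a set $W$ of $n_c$ vertices that induces a perfect matching, completely joined to an independent set of size $n-n_c$. With high probability $\pi$ avoids $W$, and then $A$ is an Erd\H{o}s--R\'enyi graph of density $b$. With high probability such a graph has a perfect matching and, by Hoeffding's inequality and a union bound, all its nontrivial cuts have density below $1/2$.

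Consider the objective $\sum_{i<j}(A_{ij}-\frac12)B_{\sigma_i\sigma_j}$, and let $J=\sigma^{-1}(W)$. The pairs leaving $J$ contribute at most $0$, and the pairs inside $J$ contribute at most $|J|/4$. The value $n_c/4$ is attained by sending a perfect matching of $A$ onto that of $W$. So every maximizer has $J=[n_c]$. Each $\sigma_i$ then has degree at least $n-n_c$, while each $\pi_i$ has degree $n_c$. The loss is at least $1-2n_c/n$.
\end{proof}

\begin{remark}
The subsampling theorem for dense constraint satisfaction problems is stated in~\cite[Theorem~4.1]{BHHS} with a sample size logarithmic in the alphabet size $q$. Our lower bound shows that order $\log^2q$ can be necessary when $q$ grows. Take $M=m=1$. Any map $\phi:[n]\to[n]$ is injective on its good vertices, because the neighborhoods of distinct vertices differ in at least $0.48Q$ places. Changing $\phi$ on the $O(n\Delta(\phi))$ bad vertices makes it a permutation, so $\mov(\phi)\lesssim\Delta(\phi)$. Give each ordered pair $u\ne v$ the payoff
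\[
\ind\{B_{uv}=B_{\phi u,\phi v}\}\big(1-\epsilon+\epsilon\ind\{\phi u\ne u\}\big).
\]
For a small constant $\epsilon$, the optimal average payoff is $1-\epsilon$. On a random set of $\lfloor r^2/100\rfloor$ variables, however, a noiseless posterior sample achieves expected average payoff at least $1-\epsilon+\epsilon/14$, by \eqref{eq:wrong}.
\end{remark}

\end{document}
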